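# Optimal Conservatism for Connected Ellipsoidal Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected uncertainty sets let past realizations move and reshape the uncertainty sets of later periods. For ellipsoids with a GARCH-type covariance update, Nohadani and Sharma reformulated a robust linear constraint over $T$ periods using $2^{T(T-1)/2}$ conic constraints. Their protection term can exceed the worst case by a factor exponential in $T$. We give a polynomial-size semidefinite reformulation whose protection term is within a factor 5 of the worst case, even when centers and covariance matrices both depend on the past. If the feedback is bounded away from zero, as in every fixed time-invariant model with positive feedback, the factor improves to $\sqrt{\pi/2}+\epsilon$ for each fixed $\epsilon>0$. In every such time-invariant model, any factor below $\sqrt{\pi/2}$ is NP-hard to achieve.

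## 1. Introduction

In many time series, a large deviation raises the volatility of the periods that follow. Robust optimization (RO) can capture this effect by updating an ellipsoidal uncertainty set after each realization. The possible trajectories then form a nonconvex set, because a deviation in either direction enlarges the next ellipsoid. This work determines how accurately a tractable constraint can protect against such trajectories.

### 1.1 Background on Connected Ellipsoids

Lorca and Sun (2015) used uncertainty sets with linear dynamics in economic dispatch. Nohadani and Sharma (2022) developed the general framework of connected uncertainty. Their Theorem 1 is an exact reformulation when only the centers of the ellipsoids depend on the past. Their Theorem 2 is a conservative reformulation when only the covariance matrices do, through a scalar version of the multivariate GARCH update of Engle and Kroner (1995). It enumerates sign patterns and has no accuracy guarantee. They leave joint dependence untreated. We are not aware of a later improvement.

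### 1.2 Positioning

We strengthen their Theorem 2 in size, accuracy, and scope. Accuracy is measured by the tightness factor customary in RO (Ben-Tal et al. 2009). Tight semidefinite approximations are known for intersections of concentric ellipsoids and related convex sets (Kotsalis et al. 2020, Juditsky et al. 2021). Those results do not cover ellipsoids that depend on earlier realizations.

The constant $\sqrt{\pi/2}$ comes from the $\ell_2\to\ell_1$ matrix norm. Nesterov (1998) attained it for that problem, and Briët et al. (2015) proved it optimal. We use both results. We also use the shifting technique of Hochbaum and Maass (1985). Our final rounding step adapts global correlation rounding (Barak et al. 2011, Raghavendra and Tan 2012), with reweightings as in Barak et al. (2017) and linear tilts as in Eldan (2013). The new part is the structural analysis of connected trajectories that makes these tools applicable.

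### 1.3 Examples

Let $d_t$ range over the centered ellipsoid with matrix $\Sigma_t$, and consider the worst case of $\sum_t d_t^\top x_t$.

**(a) Example for sign enumeration.** Take dimension one, $\Sigma_1=1$, $\Sigma_{t+1}=\Sigma_t+d_t^2$, and $x=(0,\dots,0,1)$. The worst case is $2^{(T-1)/2}$. With all signs positive, the recursion of Nohadani and Sharma gives $y_T=1$ and $y_k=\sum_{t>k}y_t$. Their protection term is $\sum_t y_t=2^{T-1}$, which is 1,024 times too large at $T=21$.

**(b) Example for growing sets.** Take dimension $T$, $\Sigma_1=I$, $\Sigma_{t+1}=d_td_t^\top$, and let $x_t$ be the $t$-th unit vector. Since $d_{t+1}\in[-d_t,d_t]$, the worst case is $\sqrt T$. The smallest nonconnected sets covering all trajectories are unit balls, and they give $T$.

### 1.4 Contributions

- For arbitrary coefficients and joint center and matrix dependence, $O(T^2)$ linear matrix inequalities (LMIs) achieve the factor 5 (Theorem 1).
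- For feedback bounded away from zero, a polynomial-size system achieves $\sqrt{\pi/2}+\epsilon$ (Theorem 2).
- The constant $\sqrt{\pi/2}$ is optimal for every time-invariant model with positive feedback, unless P = NP (Theorem 3).

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. For $S\succeq0$, let $\mathcal E(S)=\{e: ee^\top\preceq S\}$. This equals $\{Wu:\|u\|\le1\}$ whenever $WW^\top=S$. Intervals consist of consecutive periods, and partitions are into intervals. As usual in RO, a polynomial-size system of LMIs is called tractable.

## 2. Joint Center and Matrix Dependence

### 2.1 Model

We study the constraint
$$\sum_{t=1}^T d_t^\top x_t\le B\quad\text{whenever } d_t\in\mu_t+r_t\,\mathcal E(\Sigma_t)\subset\mathbb R^m\text{ for all }t,\tag{C-RO}$$
where
$$\mu_{t+1}=A_t\mu_t+F_td_t+c_t,\qquad \Sigma_{t+1}=a_t\Sigma_t+f_t(d_t-\mu_t)(d_t-\mu_t)^\top+C_t .$$
Here $a_t,f_t\ge0$, $r_t>0$, and $\Sigma_1,C_t\succeq0$.

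Put $\gamma_t=a_t+f_tr_t^2$. If $\gamma_t=0$, the deviations after period $t$ are unaffected by the earlier ones, and the protection terms of the two parts add. We therefore assume $\gamma_t>0$. Define the *feedback shares*
$$q_t=f_tr_t^2/\gamma_t\in[0,1]\quad(t<T),\qquad q_T=1 .$$
With $\bar\gamma_t=\prod_{s<t}\gamma_s$, set
$$e_t=\frac{d_t-\mu_t}{r_t\sqrt{\bar\gamma_t}},\qquad S_t=\frac{\Sigma_t}{\bar\gamma_t},\qquad Q_1=\Sigma_1,\qquad Q_{t+1}=\frac{C_t}{\bar\gamma_{t+1}}.$$
The set $\mathcal K$ of trajectories $e=(e_t)$ is then given by
$$e_t\in\mathcal E(S_t),\qquad S_1=Q_1,\qquad S_{t+1}=(1-q_t)S_t+q_te_te_t^\top+Q_{t+1}.\tag{1}$$
Unrolling the recursion yields
$$S_t=D_t+\sum_{s<t}k_{ts}e_se_s^\top,\qquad k_{ts}=q_s\prod_{s<j<t}(1-q_j),\qquad D_t=\sum_{s\le t}Q_s\prod_{s\le j<t}(1-q_j),\tag{2}$$
where $\sum_sk_{ts}\le1$.

We eliminate the centers by the backward recursion of Nohadani and Sharma. Let $y_{T+1}=0$ and $y_t=x_t+(A_t+F_t)^\top y_{t+1}$. Then
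$$d_t^\top x_t=\mu_t^\top y_t-\mu_{t+1}^\top y_{t+1}+c_t^\top y_{t+1}+(d_t-\mu_t)^\top(x_t+F_t^\top y_{t+1}).$$
Summing over $t$ shows that (C-RO) is equivalent to $\ell(x)+h(z)\le B$, where
$$\ell(x)=\mu_1^\top y_1+\sum_{t<T}c_t^\top y_{t+1},\qquad z_t=r_t\sqrt{\bar\gamma_t}\,(x_t+F_t^\top y_{t+1}),\qquad h(z)=\max_{e\in\mathcal K}\sum_tz_t^\top e_t .$$
Both $\ell$ and $z$ are linear in $x$. We call $h$ the *protection term*.

**Definition 1.** A system of constraints in $x$ and auxiliary variables is a *$\rho$-reformulation* if every solution satisfies (C-RO), and every $x$ with $\ell(x)+\rho h(z)\le B$ extends to a solution.

Thus a $\rho$-reformulation is safe, and it retains every decision that stays robust when $\Sigma_1$ and all $C_t$ are multiplied by $\rho^2$.

Fix $z$ and define the seminorm $\|e\|_z=\sum_t|z_t^\top e_t|$. For an interval $J$, let $\mathcal K_J$ consist of the trajectories that vanish outside $J$, and put $h_J=\max_{e\in\mathcal K_J}\|e\|_z$. Changing the sign of any $e_t$ preserves (1), so $h=h_{[1,T]}$.

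For numbers $\lambda_J\ge0$, let $\operatorname{Par}(\lambda)$ be the largest value of $\sum_J\lambda_J$ over partitions of $[1,T]$. It equals the least $p_T$ satisfying
$$p_0=0,\qquad p_j\ge p_{i-1}+\lambda_{[i,j]}\quad(1\le i\le j\le T).\tag{3}$$

**Lemma 1.**

(a) If $J_1,J_2,\dots$ are disjoint subintervals of $J$, then $\sum_ih_{J_i}\le h_J$.

(b) Every trajectory satisfies $S_{t+1}\succeq e_te_t^\top+Q_{t+1}$. If $e\in\mathcal K_J$ and $s\in J$, then $\sum_{t\in J,\,t\ge s}|z_t^\top e_s|\le h_J$.

(c) If $w_J\ge0$ and $\sum_{J\ni t}w_J\le c$ for all $t$, then $\sum_Jw_J\lambda_J\le c\operatorname{Par}(\lambda)$.

*Proof:* By (2), a sum of trajectories with disjoint supports is a trajectory, which gives (a). The first claim in (b) follows from $S_t\succeq e_te_t^\top$. It allows $e_s$ to be repeated in all later periods, which gives the second. The incidence matrix of periods and intervals is totally unimodular. Hence $w/c$ is a convex combination of indicator vectors of families of disjoint intervals, which gives (c). ∎

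### 2.2 Arbitrary Feedback

Let $L_sL_s^\top=Q_s$. For an interval $J$, let $Z_J$ be the matrix whose column $t\in J$ stacks the vectors $\mathbf 1_{\{s\le t\}}L_s^\top z_t$ for $s\in J$.

**Theorem 1.** For arbitrary coefficients, (3) and the following constraints form a 5-reformulation of (C-RO):
$$\ell(x)+\sum_t\|D_t^{1/2}z_t\|+3.1912\,p_T\le B,$$
$$\begin{pmatrix}\lambda_JI&Z_J\\Z_J^\top&\operatorname{diag}(\omega_J)\end{pmatrix}\succeq0,\qquad\sum_{t\in J}\omega_{J,t}\le\lambda_J\qquad\text{for all intervals }J.$$

*Proof:* Define
$$\nu_J=\max_{\sigma\in\{\pm1\}^J}\|Z_J\sigma\|=\max\Big\{\sum_{t\in J}\Big|z_t^\top\sum_{s\in J,\,s\le t}L_sw_s\Big|:\ \sum_{s\in J}\|w_s\|^2\le1\Big\}.$$
Nesterov's theorem and semidefinite duality give
$$\nu_J^2\le\min\Big\{\sum_t\omega_t:\operatorname{diag}(\omega)\succeq Z_J^\top Z_J\Big\}\le\frac\pi2\nu_J^2 .$$
By Schur complements, the least feasible $\lambda_J$ lies between $\nu_J$ and $\sqrt{\pi/2}\,\nu_J$.

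*Tightness.* Given $w$ as above, let $n_t^2=\sum_{s\in J,s\le t}\|w_s\|^2\le1$. For $t\in J$, put $e_t=n_t^{-1}\sum_{s\in J,s\le t}L_sw_s$, or $e_t=0$ if $n_t=0$. Then $e_t\in\mathcal E(e_{t-1}e_{t-1}^\top+Q_t)$, so $e\in\mathcal K_J$ by Lemma 1(b). Hence $\nu_J\le h_J$ and $\operatorname{Par}(\nu)\le h$. Also, $\sum_t\|D_t^{1/2}z_t\|\le h$ by (2). Tightness follows from $1+3.1912\sqrt{\pi/2}<5$.

For safety, it suffices to prove
$$h\le\sum_t\|D_t^{1/2}z_t\|+3.1912\operatorname{Par}(\nu).\tag{4}$$
We first write each update as an average of no feedback and full feedback. We then cut the resulting process at random times.

*Averaging the updates.* Fix $e\in\mathcal K$, and let $E_s$ extract block $s$ from $(\mathbb R^m)^T$. We construct matrices $W_t$ that vanish on blocks after $t$ and satisfy $W_tW_t^\top=S_t$. Start with $W_1=L_1E_1$. Given $W_t$, write $e_t=W_tu_t$, where $\|u_t\|\le1$ and $u_t$ is supported on blocks $1,\dots,t$. With $\alpha_t=\sqrt{1-q_t}$,
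$$G_t:=\big((1-q_t)I+q_tu_tu_t^\top\big)^{1/2}=\alpha_tI+(1-\alpha_t)v_tv_t^\top$$
for a multiple $v_t$ of $u_t$ with $\|v_t\|\le1$. Then $W_{t+1}=W_tG_t+L_{t+1}E_{t+1}$ has the required properties.

Mark each period $t$ independently with probability $1-\alpha_t$. Replace $G_t$ by $v_tv_t^\top$ if $t$ is marked, and by $I$ otherwise. The resulting matrices $\widetilde W_t$ have mean $W_t$.

Let $j_1<j_2<\cdots$ be the marks, the last of which is $T$. Put $j_0=0$ and $v_0=0$, and call $J_i=(j_{i-1},j_i]$ the $i$-th *gap*. Choose the signs of the $v_{j_i}$ successively so that $\kappa_i=v_{j_{i-1}}^\top v_{j_i}\ge0$. For $s\in J_i$, let $w_s=E_sv_{j_i}$. Because $v_{j_{i-1}}$ vanishes on the blocks in $J_i$,
$$n_i^2:=\sum_{s\in J_i}\|w_s\|^2\le1-\kappa_i^2\le2(1-\kappa_i).\tag{5}$$
Set $b_0=0$ and $b_i=\kappa_ib_{i-1}+\sum_{s\in J_i}L_sw_s$. By induction,
$$\widetilde W_t=b_{i-1}v_{j_{i-1}}^\top+\sum_{s\in J_i,\,s\le t}L_sE_s\qquad(t\in J_i).$$
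For fixed $t$, the last sum has mean $M_t=\sum_{s\le t}(\prod_{s\le j<t}\alpha_j)L_sE_s$, and $M_tM_t^\top=D_t$. Therefore,
$$\|e\|_z\le\sum_t\|D_t^{1/2}z_t\|+\mathbb E\sum_i\sum_{t\in J_i}|z_t^\top b_{i-1}|.\tag{6}$$

*Random cuts.* Fix the marks. Declare gap $i$ *broken* with probability $1-\kappa_i$, independently. Define $\tilde b_i$ by the recursion for $b_i$, replacing $\kappa_i$ by 0 for broken gaps and by 1 otherwise. Then $\mathbb E\tilde b_i=b_i$.

A *run* $R$ is the union of a broken gap and the unbroken gaps immediately following it. Let $R^+$ be $R$ together with the next gap, if there is one. If $t\in J_i$ and $J_{i-1}\subset R$, then
$$\tilde b_{i-1}=\sum_{s\in R,\,s\le t}L_sw_s-\mathbf 1_{\{i\text{ unbroken}\}}\sum_{s\in J_i,\,s\le t}L_sw_s .$$
It follows that
$$\sum_i\sum_{t\in J_i}|z_t^\top\tilde b_{i-1}|\le\sum_R\Big(\sum_{J_l\subset R}n_l^2\Big)^{1/2}\nu_{R^+}+\sum_{i\text{ unbroken}}n_i\nu_{J_i}.\tag{7}$$

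We bound the total weight in (7) of the intervals containing a given $t\in J_i$. Let $X$ be the sum of $n_l^2$ over those $l<i$ for which gaps $l+1,\dots,i-1$ are unbroken. Let $Y$ be the sum of $n_l^2$ over those $l>i$ for which gaps $i+1,\dots,l$ are unbroken. Both are independent of the status of gap $i$. By (5) and telescoping, both have mean at most 2.

The weight is $\sqrt X+\sqrt{n_i^2+Y}$ if gap $i$ is broken, and $\sqrt{X+n_i^2+Y}+n_i$ otherwise. Since $\kappa_in_i\le\min\{\kappa_i,\frac12\}$, its mean is at most
$$(1-\kappa_i)(\sqrt2+\sqrt3)+\kappa_i\sqrt5+\min\{\kappa_i,\tfrac12\}\le\frac{1+\sqrt2+\sqrt3+\sqrt5}2<3.1912 .$$
Taking expectations in (7) and applying Lemma 1(c) and (6) proves (4). ∎

Theorem 1 uses $T(T+1)/2$ LMIs of order at most $(m+1)T$. Up to a constant, the adversary either ignores the feedback or divides the horizon into intervals and accumulates one direction in each.

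**Remark:** By (1), $S_t\preceq\sum_{s\le t}Q_s$. Hence $h(z)\le\sum_t\|(\sum_{s\le t}Q_s)^{1/2}z_t\|$, with equality when all $f_t=0$. Since $h$ is sublinear, one may split $z=z'+z''$, protect $z'$ by this bound, and protect $z''$ by Theorem 1. The factor 5 is preserved, and the exact counterpart of Nohadani and Sharma for pure center dependence is recovered.

### 2.3 Persistent Feedback

A time-invariant model with $f>0$ has the constant feedback share $fr^2/(a+fr^2)>0$. The next theorem needs only a lower bound on the shares.

**Theorem 2.** Fix $q>0$ and $\epsilon>0$. For instances with $q_t\ge q$ for all $t$, (C-RO) has a $(\sqrt{\pi/2}+\epsilon)$-reformulation by LMIs of total size polynomial in $m$ and $T$. Given factors of $\Sigma_1$ and the $C_t$, it can be constructed with polynomially many arithmetic operations and square roots.

The proof is in the electronic companion below. It cuts the horizon into intervals on which a nearly worst trajectory follows its own moving average, except in boundedly many periods. Such trajectories are approximated by polynomially many linear images of products of boundedly many balls. Each product is then handled at the cost $\sqrt{\pi/2}$. The degree of the polynomial depends on $q$ and $\epsilon$ and is very large, so Theorem 1 is the formulation suited to computation.

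### 2.4 Limits of Tractable Reformulations

We use Theorem 1.3 of Briët et al. (2015). It states that, given $w_1,\dots,w_n\in\mathbb Q^m$, it is NP-hard to approximate
$$\nu=\max_{\|v\|\le1}\sum_i|w_i^\top v|$$
within any constant factor below $\sqrt{\pi/2}$.

**Theorem 3.** Fix rationals $a\ge0$, $f>0$, and $r>0$, and let $(a_t,f_t,r_t)=(a,f,r)$ for all $t$. For every $\rho<\sqrt{\pi/2}$, it is NP-hard to approximate the protection term within the factor $\rho$. Hence, unless P = NP, no $\rho$-reformulation can be constructed and tested for feasibility in polynomial time.

*Proof:* We may assume $m\ge2$. Take zero centers, $\Sigma_1=I$, and $C_t=0$, and let $q=fr^2/(a+fr^2)$. For an odd $t_0\ge3$, set $T=t_0+2n$ and $z_{t_0+2i}=w_i$. All other $z_t$ are zero. Only odd periods are used, so the corresponding $x$ is rational. Repeating one unit vector shows $h\ge\nu$.

Conversely, every trajectory has $S_t=W_tW_t^\top$ with $W_t=G_1\cdots G_{t-1}$. Here $G_s=((1-q)I+qu_su_s^\top)^{1/2}$ for some $u_s\in\mathbb R^m$ with $\|u_s\|\le1$. The product of the two largest singular values is submultiplicative, and it is at most $\sqrt{1-q}$ for each $G_s$. The second singular value of $W_{t_0}$ is therefore at most $\zeta=(1-q)^{(t_0-1)/4}$.

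For $t\ge t_0$ we have $S_t\preceq S_{t_0}\preceq I$. Thus all these $e_t$ lie within distance $\zeta$ of one segment $[-v,v]$ with $\|v\|=1$. Since $\|w_i\|\le\nu$, we obtain $h\le(1+n\zeta)\nu$. Taking $t_0=O(\log n)$ makes $n\zeta$ smaller than any prescribed constant. The last claim follows by bisection on $B$. ∎

## 3. Conclusion

Covariance feedback requires neither exponentially many constraints nor conservatism that grows with the horizon. For time-invariant models, the picture is complete. Without feedback, the robust counterpart is exact and tractable. With any fixed positive feedback, the threshold factor is $\sqrt{\pi/2}\approx1.253$, unless P = NP. When the feedback shares may approach zero, our results place the threshold between $\sqrt{\pi/2}$ and 5, and its exact value remains open.

---

# Electronic Companion: Proof of Theorem 2

Assume $q_t\ge q$ and, without loss of generality, $q\le\frac12$. By (2), $e\in\mathcal K_J$ if and only if it vanishes outside $J$ and, for $t\in J$,
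$$e_t=\sum_{s\in J,\,s<t}P_{ts}e_s+\xi_t,\qquad P_{ts}=\sqrt{k_{ts}}\,\beta_{ts},\qquad\xi_t=D_t^{1/2}u_t,\qquad\|\beta_t\|^2+\|u_t\|^2\le1.\tag{8}$$
Any factor of $D_t$ may serve as $D_t^{1/2}$. Throughout, $\xi$ is the sequence determined by $u$ in this way.

A *kernel* is a strictly lower triangular matrix whose absolute row sums are at most 1. The matrix $P$ in (8) is a kernel by Cauchy–Schwarz. For every kernel, induction on rows shows that the entries of $\Gamma_P=(I-P)^{-1}$ lie in $[-1,1]$. Equation (8) reads $e=\Gamma_P\xi$. We call $\delta_t=1-\sum_sP_{ts}\in[0,2]$ the *defect* of period $t$.

## EC.1 Localization

**Lemma 2.** For every integer $n\ge1$, there are a partition and trajectories $e^J\in\mathcal K_J$ such that $\sum_J\|e^J\|_z\ge(1-\frac{32}{qn})h$, and each $e^J$ has a representation (8) with total defect at most $22n/q^2$.

*Proof:* Take a maximizer $e$ of $\|e\|_z$, represented as in (8) on $[1,T]$. Define contractions $\Phi_t:\mathbb R^{t-1}\to\mathbb R^t$ by
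$$\Phi_tY=\big(\sqrt{1-q_t}\,Y,\ \sqrt{q_t}\,\beta_t^\top Y\big).$$
If scalars satisfy $y_t=\sum_sP_{ts}y_s$, then $\Phi_t$ maps $(\sqrt{k_{ts}}\,y_s)_{s<t}$ to $(\sqrt{k_{t+1,s}}\,y_s)_{s\le t}$.

Divide the horizon into *cells*. A cell starting at $i$ ends at the first $j$ with $\|\Phi_j\cdots\Phi_i\|\le\frac12$, or at $T$. Replacing $(e_t,u_t,\beta_{ts})$ by $(\sigma_te_t,\sigma_tu_t,\sigma_t\sigma_s\beta_{ts})$ with signs $\sigma_t$ changes neither the cells nor $\|e\|_z$. We choose these signs cell by cell, from left to right.

*Defect of a cell.* Let $J$ be any interval that is a union of cells, and restrict $P$ to $J$. We show that each cell $[i,j]\subset J$ contributes defect at most $22/q^2$. This is clear if $i=j$.

Otherwise, there is a unit vector $Y_i$ whose iterates $Y_{t+1}=\Phi_tY_t$ have norms $\rho_t>\frac12$ for $i\le t\le j$. These norms are nonincreasing. Choose the signs in the cell so that $y_t=\beta_t^\top Y_t\ge0$, and put $\eta_t=1-y_t/\rho_t\in[0,1]$. Since $\rho_t^2-\rho_{t+1}^2=q_t(\rho_t^2-y_t^2)$,
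$$\sum_{t=i}^j\eta_t\le4\sum_{t=i}^j(\rho_t^2-y_t^2)\le4/q .$$

Let $\chi_t=\prod_{i\le s<t}(1-q_s)$ and $b_t=(\sqrt{k_{ts}}\,\mathbf 1_{\{s\in J\}})_{s<t}$. Then $Y_t=(\sqrt{\chi_t}\,Y_i,(\sqrt{k_{ts}}\,y_s)_{i\le s<t})$. Also, $\sum_{s<i}k_{ts}\le\chi_t$ and $\sum_{i\le s<t}k_{ts}=1-\chi_t$. Hence
$$b_t^\top Y_t/\rho_t\ge\sum_{i\le s<t}k_{ts}(1-\eta_s)-2\chi_t=1-\sum_{i\le s<t}k_{ts}\eta_s-3\chi_t .$$
For $b,\beta$ in the unit ball and a unit vector $v$, we have $1-b^\top\beta\le2(1-b^\top v)+2(1-\beta^\top v)$. To see this, extend $b$ and $\beta$ to unit vectors using separate new coordinates, and apply the triangle inequality. Taking $v=Y_t/\rho_t$ gives
$$\delta_t=1-b_t^\top\beta_t\le2\eta_t+2\sum_{i\le s<t}k_{ts}\eta_s+6\chi_t .$$
Both $\sum_tk_{ts}$ and $\sum_t\chi_t$ are at most $1/q$. The cell therefore contributes at most $8/q+8/q^2+6/q\le22/q^2$.

*Interaction between cells.* Write $e=\sum_le^{(l)}$, where $e^{(l)}$ solves (8) with $u$ set to zero outside cell $l$. Each $e^{(l)}$ is a trajectory. Let $p$ be the first period after cell $l$, and let $t$ lie in cell $l+d$ with $d\ge1$. Then
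$$e^{(l)}_t=\sum_{s\in\text{cell }l}c_{ts}\sqrt{k_{ps}}\,e_s^{(l)},\qquad c_t=(\Phi_{t-1}\cdots\Phi_p)^\top\beta_t,\qquad\|c_t\|\le2^{1-d}.$$
Since $\sum_s\sqrt{k_{ps}}\le2/q$, Lemma 1(b) yields
$$\sum_{t\in\text{cell }l+d}|z_t^\top e_t^{(l)}|\le\frac4q\,2^{-d}\,h_{J(l,d)},$$
where $J(l,d)$ is the union of cells $l,\dots,l+d$. By Lemma 1(a), $\sum_lh_{J(l,d)}\le(d+1)h$.

Cut the horizon after every $n$-th cell, with a uniformly random offset. For each resulting interval $J$, let $e^J$ be the restriction to $J$ of the sum of $e^{(l)}$ over the cells in $J$. It satisfies (8) with the restricted $P$ and $u$, so its total defect is at most $22n/q^2$. Cells $l$ and $l+d$ are separated with probability at most $d/n$. The expected loss is therefore at most
$$\frac{4h}{qn}\sum_{d\ge1}d(d+1)2^{-d}=\frac{32h}{qn}.\qquad∎$$

## EC.2 Perturbation Bounds

Fix $J$, relabel its periods as $1,2,\dots$, and write $H=h_J$. Sequences are zero at nonpositive indices. Let $K=(k_{ts})_{s,t\in J}$ and $\bar e=Ke$. Then
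$$\bar e_1=0,\qquad\bar e_{t+1}=\bar e_t+q_t(e_t-\bar e_t),\qquad(\Gamma_Kr)_t=r_t+\sum_{s<t}q_sr_s\tag{9}$$
for every sequence $r$.

Let $\mathcal A_t$ be the convex hull of $\{e_s:e\in\mathcal K_J,\ s\le t\}$. This set is symmetric. For $s\le t$, it contains $\mathcal E(D_s)$ and the averages $\bar e_s$ of all $e\in\mathcal K_J$. For a kernel $P$, put $V(P)=\sum_{t,s}|P_{ts}-k_{ts}|$.

**Lemma 3.** Let $P$ be a kernel.

(a) If $r_t\in c_t\mathcal A_t$ with $c_t\ge0$, then $\|\Gamma_Pr\|_z\le H\sum_tc_t$.

(b) If $r_t=D_{t-l}^{1/2}w_{t-l}$ with $l\ge0$ and $\sum_s\|w_s\|^2\le1$, then $\|\Gamma_Pr\|_z\le C_q(1+V(P))(1+l)^2H$, where $C_q$ depends only on $q$.

*Proof:* Part (a) follows from Lemma 1(b) and the bound on the entries of $\Gamma_P$.

For (b), first consider the partial sums $n_t=\sum_{s<t}D_s^{1/2}w_s$. Set
$$\kappa_t=1-\tfrac14\|w_t\|^2,\qquad\lambda_1=q/2,\qquad\lambda_{t+1}=(1-q_t+q_t\kappa_t)\lambda_t,\qquad u_t=\lambda_{t+1}w_t/q_t .$$
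Then $\lambda_t\in[3q/8,q/2]$ and $\kappa_t^2+\|u_t\|^2\le1$. Thus $e_t=\kappa_t\bar e_t+\xi_t$ defines a member of $\mathcal K_J$, and (9) gives $\bar e_t=\lambda_tn_t$. Consequently, $n_t\in O(1)\mathcal A_t$. Moreover, $n_t=(e_t-\xi_t)/(\kappa_t\lambda_t)$ and $\xi\in\mathcal K_J$, so $\|n\|_z=O(H)$.

Next, Lemma 1(b) gives $|z_t^\top D_{t-j}^{1/2}w_{t-j}|\le h_{[t-j,t]}$. By Lemma 1(a), these terms sum over $t$ to at most $(j+1)H$. Hence $\|r\|_z\le(l+1)H$ and $\|(n_{t-l})_t\|_z=O((1+l)^2H)$.

Apply the bounds on partial sums with $q_{s+l}w_s$ in place of $w_s$. By (9), $(\Gamma_Kr)_t\in O(1)\mathcal A_t$ and $\|\Gamma_Kr\|_z=O((1+l)^2H)$. Now use $\Gamma_P=\Gamma_K+\Gamma_P(P-K)\Gamma_K$ and part (a). ∎

## EC.3 Simple Kernels

A *simple kernel* has a designated set of *loud* periods, whose rows have the form $P_{ts}=\sqrt{k_{ts}}\beta_{ts}$ with $\|\beta_t\|\le1$. Every other period is *quiet* and has $P_{ts}=(1-\delta_t)k_{ts}$ with a *damping* $\delta_t\in[0,\frac12]$.

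We say that $u$ *fits* this kernel if $\|u_t\|^2\le1-\|\beta_t\|^2$ in loud periods and $\|u_t\|^2\le1-(1-\delta_t)^2$ in quiet periods. In that case, $\Gamma_P\xi\in\mathcal K_J$.

Fix $\Lambda\ge1$. From now on, constants in $O(\cdot)$ depend only on $q$ and $\Lambda$. Let $\varepsilon\le q/2$ be sufficiently small in terms of $q$ and $\Lambda$, and put $N_0=\lceil\exp(\Lambda/\varepsilon^2)\rceil$.

**Lemma 4.** Let $e=\Gamma_P\xi$ satisfy (8) with total defect at most $\Lambda$. Then $u$ fits a simple kernel $P'$ with $\|e-\Gamma_{P'}\xi\|_z=O(\varepsilon)H$. This kernel has at most $N_0$ loud periods, and its dampings are at most $\varepsilon^2$ and sum to at most $\Lambda$.

*Proof:* Add a dummy period 0 with $e_0=\bar e_0=0$, $\beta_{t0}=0$, and $k_{t0}=1-\sum_{s\ge1}k_{ts}$. Expanding the square and using (8) gives
$$\sum_{0\le s<t}(\beta_{ts}-\sqrt{k_{ts}})^2+\|u_t\|^2\le2\delta_t .\tag{10}$$
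Order the defects as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$, padded with zeros. Some $N\in[1,N_0]$ satisfies $\eta:=\delta_{(N+1)}\le\varepsilon^2/N$, since otherwise the defects would sum to more than $\Lambda$.

Make the $N$ periods with the largest defects loud, and keep their rows. Give every other period its defect as its damping. This defines $P'$, and $u$ fits $P'$ because $|1-\delta_t|\le\|\beta_t\|$. By (10) and Cauchy–Schwarz,
$$V(P')\le\Lambda+\sqrt{2N\Lambda}=O(\sqrt N).$$

Put $r=(P-P')e$ and $g=e-\bar e$. Then
$$e-\Gamma_{P'}\xi=\Gamma_{P'}r,\qquad g=\xi+(P'-K)e+r.\tag{11}$$
In loud periods, $r_t=0$. In quiet periods, $r_t=\sum_{s\ge0}(P_{ts}-k_{ts})(e_s-\bar e_t)$. By (9), $e_s-\bar e_t=g_s-\sum_{s\le j<t}q_jg_j$, with $g_0=0$. Hence $r_t=\sum_{j<t}R_{tj}g_j$, where, with $\theta=(1-q)^{1/4}$,
$$|R_{tj}|\le\sum_{0\le s\le j}|P_{ts}-k_{ts}|\le\sqrt{2\eta}\,(1-q)^{(t-j-1)/2}\le2\sqrt\eta\,\theta^{2(t-j)}.$$

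Let $\Omega$ be the supremum of $\theta^l\|\Gamma_{P'}(c_tg_{t-l})_t\|_z$ over integers $l\ge0$ and scalars $|c_t|\le1$. It is finite. Splitting $R$ into its diagonals gives, for all such $l$ and $c$,
$$\theta^l\|\Gamma_{P'}(c_tr_{t-l})_t\|_z\le2\sqrt\eta\sum_{j\ge1}\theta^j\,\Omega=O(\sqrt\eta)\,\Omega.\tag{12}$$
Now insert the expression for $g$ from (11) into the definition of $\Omega$. The $\xi$ term is bounded by Lemma 3(b), since $\sum_t\|u_t\|^2\le2\Lambda$ and $\theta^l(1+l)^2=O(1)$. The second term is bounded by Lemma 3(a), and the third by (12). Thus
$$\Omega\le O(\sqrt N)H+O(\sqrt\eta)\,\Omega .$$
For small $\varepsilon$, this implies $\Omega=O(\sqrt N)H$. Finally, (12) with $l=0$ gives $\|\Gamma_{P'}r\|_z=O(\sqrt{N\eta})H=O(\varepsilon)H$. ∎

The next lemma shows that only the cumulative damping matters.

**Lemma 5.** Let $P$ and $P'$ be simple kernels with the same loud periods, at most $N_0$ in number, and the same loud rows. Let their dampings $\delta,\delta'$, extended by zero to loud periods, each sum to at most $(\Lambda+1)/q$. Suppose that $\omega_t=\sum_{s<t}q_s(\delta'_s-\delta_s)$ satisfies $|\omega_t|\le\tau$ for all $t\le|J|+1$. If $u$ fits $P$, then
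$$\|\Gamma_P\xi-\Gamma_{P'}\xi\|_z\le C\tau H,$$
where $C$ depends only on $q,\Lambda,N_0$.

*Proof:* Let $e=\Gamma_P\xi\in\mathcal K_J$, and define
$$\tilde e_t=(1-\omega_{t+1})e_t-(1-q_t)(\delta'_t-\delta_t)\bar e_t .$$
We have $|\delta'_t-\delta_t|\le2\tau/q$, and $\bar e_t=(e_t-\xi_t)/(1-\delta_t)$ in quiet periods. Hence $\|\tilde e-e\|_z=O(\tau)H$ and $\tilde e_t-e_t\in O(\tau)\mathcal A_t$.

Induction using (9) shows $(K\tilde e)_t=(1-\omega_t)\bar e_t$. In quiet periods, the residual $r=\tilde e-P'\tilde e-\xi$ therefore equals
$$r_t=(\omega_{t+1}\delta_t-\omega_t\delta'_t)\bar e_t-\omega_{t+1}\xi_t .$$
In loud periods, $r_t=((I-P)(\tilde e-e))_t\in O(\tau)\mathcal A_t$. Also, $\sum_t\|u_t\|^2\le N_0+2\sum_t\delta_t$ and $V(P')\le2N_0+\sum_t\delta'_t$. Lemma 3 now bounds $\|\tilde e-\Gamma_{P'}\xi\|_z=\|\Gamma_{P'}r\|_z$ by a constant times $\tau H$. ∎

## EC.4 Templates

**Lemma 6.** Fix $q,\Lambda$, and $\epsilon_0>0$. For each $J$, one can construct, independently of $z$, a list of $T^{O(1)}$ sets. Each set is a linear image of a product of boundedly many Euclidean balls. Let $\varphi_J$ be the maximum of $\|\cdot\|_z$ over their union. Then:

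(a) $\varphi_J\le(1+\epsilon_0)h_J$;

(b) $\|e\|_z\le\varphi_J+\epsilon_0h_J$ whenever $e\in\mathcal K_J$ has total defect at most $\Lambda$.

Here the exponent and the number of balls depend only on $q,\Lambda,\epsilon_0$.

*Proof:* Choose $\varepsilon$ small. Then choose an integer $M$ large and $\tau\le\varepsilon^2$ small in terms of $q,\Lambda,N_0,\epsilon_0$. Put $n_0=\lceil2\Lambda/\tau\rceil+1$. A *template* consists of:

- at most $N_0$ loud periods;
- for each loud $t$, a vector $\beta_t$ in the unit ball, supported on the preceding $M$ periods, with entries in $M^{-1}\mathbb Z$;
- a division of the ordered list of quiet periods into at most $n_0$ consecutive segments;
- for each segment $c$, a budget $b_c\in(\tau/n_0)\mathbb Z\cap[0,2\varepsilon^2]$, such that $\sum_cb_c\le\Lambda+1$, and $b_c\le2\tau$ unless $c$ is a single period.

The number of templates is at most a constant times $T^{N_0+n_0}$. A template defines a simple kernel $\widehat P$ with dampings $\hat\delta_t=b_c/\sum_{s\in c}q_s$ for $t\in c$. Its set consists of all $\Gamma_{\widehat P}\xi$ with
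$$\|u_t\|^2\le1-\|\beta_t\|^2\ \text{ for loud }t,\qquad\sum_{t\in c}q_t\|u_t\|^2\le2b_c\ \text{ for each segment }c.\tag{13}$$

*(a)* Let $u$ satisfy (13). Choose dampings $\delta_t\ge\|u_t\|^2/2$ with $\sum_{t\in c}q_t\delta_t=b_c$. Then $\delta_t\le2\varepsilon^2/q\le\varepsilon$, so
$$(1-\delta_t)^2+(1-\varepsilon)^2\|u_t\|^2\le1+\delta_t(\delta_t-2\varepsilon)\le1 .$$
Thus $(1-\varepsilon)u$ fits the simple kernel with these dampings. Its cumulative damping differs from that of $\widehat P$ by at most $2\tau$. Lemma 5 gives $(1-\varepsilon)\|\Gamma_{\widehat P}\xi\|_z\le(1+2C\tau)H$.

*(b)* Apply Lemma 4. In each loud row, keep the last $M$ entries of $\beta_t$ and round them toward zero to multiples of $1/M$. The sequence $u$ still fits. Each loud row of the kernel changes by at most $(1-q)^{M/2}+M^{-1/2}$ in $\ell_1$-norm. By Lemma 3(a), the trajectory changes in $\|\cdot\|_z$ by at most $N_0H$ times this amount.

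Scan the quiet periods in order. Start a new segment whenever adding the next period would raise the current sum of $q_t\delta_t$ above $\tau$. Any two consecutive segments have total above $\tau$, so there are at most $n_0$ segments. Each is a single period or has total at most $\tau$. Round the totals up to multiples of $\tau/n_0$.

This produces a template, and $u$ satisfies (13) because $\|u_t\|^2\le2\delta_t$ in quiet periods. The cumulative dampings differ by at most $3\tau$, so Lemma 5 applies. The total error is at most
$$\big(O(\varepsilon)+N_0((1-q)^{M/2}+M^{-1/2})+3C\tau\big)H\le\epsilon_0H.\qquad∎$$

## EC.5 Products of Few Balls

Let $u=(u_1,\dots,u_n)$ have $n$ blocks. Given vectors $w_1,\dots,w_T$, put
$$\varphi=\max\Big\{\sum_t|w_t^\top u|:\ \|u_i\|\le1\text{ for all }i\Big\}.$$
Let $\mathcal C_k$ be the cone of polynomials in $(u,\sigma)$ of the form
$$\sum_js_j^2+\sum_ip_i(1-\|u_i\|^2)+\sum_tp'_t(1-\sigma_t^2),\qquad\deg s_j\le k,\quad\deg p_i,\deg p'_t\le2k-2 .$$
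For fixed $k$, the condition
$$\lambda-\sum_t\sigma_tw_t^\top u\in\mathcal C_{k+1}\tag{14}$$
is a polynomial-size system of LMIs in $\lambda$, the $w_t$, and auxiliary variables.

**Lemma 7.** Condition (14) implies $\lambda\ge\varphi$. It holds for every $\lambda\ge\sqrt{\pi/2}\,(1+2nk^{-1/4})\varphi$.

*Proof:* The first claim follows by evaluating at unit blocks and signs. The second is trivial if $\varphi=0$, so assume $\varphi>0$.

A *pseudo-expectation of order $j$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2j$ that is nonnegative on $\mathcal C_j$ and has $\widetilde{\mathbb E}1=1$. By induction on the degree, $1-s^2\in\mathcal C_j$ for every monomial $s$ of degree at most $j$. For two such monomials,
$$2(1\pm ss')=(1-s^2)+(1-s'^2)+(s\pm s')^2\in\mathcal C_j .$$
Hence 1 is an interior point of $\mathcal C_j$. By separation, it suffices to prove, for all pseudo-expectations of order $k+1$,
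$$\widetilde{\mathbb E}\sum_t\sigma_tw_t^\top u\le\sqrt{\pi/2}\,(1+nk^{-1/4})\varphi.\tag{15}$$

*Gaussian rounding.* Consider any pseudo-expectation of order at least 1. Let $\mu$ be the mean of $u$, and let $\zeta$ be the largest eigenvalue of its covariance matrix. Let $g$ be a Gaussian vector with this mean and covariance.

For a standard normal $Z$, the function $F(b)=\mathbb E|b+Z|$ is concave in $b^2$, because $F'(b)/b=\Pr(|Z|\le b)/b$ decreases for $b>0$. With an independent copy $Z'$, Jensen's inequality gives $F(b)\ge\mathbb EF(bZ')=\sqrt{2(1+b^2)/\pi}$. Therefore,
$$\widetilde{\mathbb E}[\sigma_tw_t^\top u]\le\big(\mathbb E(w_t^\top g)^2\big)^{1/2}\le\sqrt{\pi/2}\;\mathbb E|w_t^\top g| .$$
We have $\mathbb E\|g_i\|\le1$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|g_i\|\le\zeta$. So $\mathbb E\max_i\|g_i\|\le1+\sqrt{n\zeta}$, and
$$\widetilde{\mathbb E}\sum_t\sigma_tw_t^\top u\le\sqrt{\pi/2}\,(1+\sqrt{n\zeta})\varphi.\tag{16}$$

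*Reducing the covariance.* Suppose the order is $j\ge2$ and $\zeta>0$. Let $v$ be a unit eigenvector for $\zeta$, and put
$$\psi_\pm=1\pm\frac{v^\top u}{\sqrt n}=\frac12\Big\|\frac u{\sqrt n}\pm v\Big\|^2+\frac1{2n}\sum_i(1-\|u_i\|^2).$$
Since $(v^\top\mu)^2+\zeta\le n$, both numbers $\widetilde{\mathbb E}\psi_\pm$ are positive, and they sum to 2. By the identity above, $p\mapsto\widetilde{\mathbb E}[\psi_\pm p]/\widetilde{\mathbb E}\psi_\pm$ are pseudo-expectations of order $j-1$. Choose between them with probabilities $\widetilde{\mathbb E}\psi_\pm/2$.

This step preserves moments of degree at most 2 on average. It moves $\mu$ by $\pm\zeta v/(\sqrt n\,\widetilde{\mathbb E}\psi_\pm)$, so it raises $\|\mu\|^2$ by at least $\zeta^2/n$ on average. If $\zeta=0$, simply restrict the functional to order $j-1$.

Perform $k$ such steps. Since always $\|\mu\|^2\le n$, at some stage the average of $\zeta^2$ is at most $n^2/k$. Averaging (16) at that stage proves (15). ∎

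## EC.6 Completion of the Proof

Fix a small $\epsilon_0>0$. Apply Lemma 2 with $n=\lceil32/(q\epsilon_0)\rceil$ and Lemma 6 with $\Lambda=22n/q^2$. Together with Lemma 1(a), they give, for every $z$,
$$(1-2\epsilon_0)h\le\operatorname{Par}(\varphi)\le(1+\epsilon_0)h.\tag{17}$$

Maximizing $\|\cdot\|_z$ over the set of one template is a problem of the form in Lemma 7. Its number of blocks is bounded, and its vectors $w_t$ are linear in $z$, hence in $x$. Choose a constant $k$ for which the factor in Lemma 7 is at most $\sqrt{\pi/2}\,(1+\epsilon_0)$.

The reformulation consists of (14) with $\lambda=\lambda_J$ for every interval $J$ and every template on $J$, the inequalities (3), and
$$\ell(x)+\frac{p_T}{1-2\epsilon_0}\le B .$$
It has polynomial size and is constructed by enumerating the templates.

Every solution has $p_T\ge\operatorname{Par}(\varphi)$, so it satisfies (C-RO) by (17). Conversely, the choice $\lambda_J=\sqrt{\pi/2}\,(1+\epsilon_0)\varphi_J$ satisfies all conditions (14). By (17), the system is a $\rho$-reformulation with
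$$\rho=\sqrt{\pi/2}\;\frac{(1+\epsilon_0)^2}{1-2\epsilon_0},$$
which is at most $\sqrt{\pi/2}+\epsilon$ for small $\epsilon_0$. ∎
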